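# Optimal Private Identity Testing with Public Data and Heterogeneous Servers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to test whether a distribution on $k$ elements equals a given reference when the sample is split between a public data set and any number of servers. Each server has its own sample size and its own differential privacy budget $\varepsilon_j\le1$. This setting contains the central, local, hybrid and federated models. We determine, up to universal constants, exactly when testing is possible. The lower bound holds for fully interactive protocols, and it is attained in two rounds with one message per server. In particular, a public sample and a locally private sample can succeed together when each is too small by a factor of $k^{1/4}$. We also determine the non-interactive threshold. Interaction gives no gain among identical servers, but it can give a polynomial gain among different ones.

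## 1 Introduction

Identity testing asks whether an unknown distribution $p$ on $k$ elements equals a reference $q$ or is $\alpha$-far from it in total variation. Without privacy, order $\sqrt k/\alpha^2$ samples are necessary and sufficient (Paninski, 2008; Goldreich, 2016). Under $\varepsilon$-differential privacy (DP), the two extreme models are well understood. A single trusted curator needs order

$$
\frac{\sqrt k}{\alpha^2}+\frac{\sqrt k}{\alpha\sqrt\varepsilon}+\frac{k^{1/3}}{\alpha^{4/3}\varepsilon^{2/3}}+\frac1{\alpha\varepsilon}\tag{1}
$$

samples (Acharya et al., 2018). In the local model, where each user privatizes one record, the order is $k/(\alpha^2\varepsilon^2)$ (Acharya et al., 2019; Amin et al., 2020).

Many applications lie between these extremes. Some users publish their records, some trust a curator, and the rest trust nobody. Institutions that run a joint study differ in size and in privacy policy. For several basic tasks, mixing such sources achieves little: using only the better source is essentially optimal for simple hypothesis testing (Beimel et al., 2020) and for mean estimation (Lowy et al., 2024). To our knowledge, the answer for identity testing has been unknown even with one public and one locally private sample. This raises two questions.

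> *1. For which sample sizes and privacy budgets is identity testing possible?*
>
> *2. Can sources that are each far too small succeed together?*

Coordination has a cost as well. In the local model, sequential interaction does not improve on shared randomness for this problem (Amin et al., 2020; Acharya et al., 2022). All users there are alike, which leaves a third question.

> *3. Does interaction help when the sources differ?*

We answer all three questions up to universal constants.

- **The threshold.** We give an explicit quantity $\Psi$ such that testing is possible when $\Psi$ is large and impossible when it is small (Theorems 3 and 4). No relation among the number of servers, their sizes and $k$ is assumed. In the lower bound, every server may speak any number of times.
- **The gain from combining sources.** $\Psi$ contains products of the sample sizes of different sources. For example, let $\alpha=k^{-1/2}$. Public data alone require order $k^{3/2}$ records, and local users alone require $n\varepsilon^2\gtrsim k^2$. Together, order $k^{5/4}$ public records and $n\varepsilon^2\asymp k^{7/4}$ suffice (Corollary 5).
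- **The role of interaction.** We find the corresponding quantity for non-interactive protocols (Theorem 6). It equals $\Psi$ for identical servers. For mixtures of public and local data, it shows that the gain above requires interaction.

Section 2 reviews earlier work, and Section 3 gives the model and the tests. Section 4 states the main results, Section 5 treats non-interactive protocols, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Private Identity Testing

Acharya et al. (2018) proved (1) by privatizing a statistic of Diakonikolas et al. (2018) and giving a coupling lower bound. Kim (2026) obtained sharp central rates for smooth two-sample testing. In the local model, Acharya et al. (2019) found the non-interactive rate with shared randomness. Amin et al. (2020), Berrett and Butucea (2020) and Acharya et al. (2022) treated sequential interaction. These works consider either one curator or identical users with one record each. Both the central and the local identity testing rates are special cases of our theorems.

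### 2.2 Public Data and the Hybrid Model

Avent et al. (2017) introduced the hybrid model, in which a small curator assists many local users. Beimel et al. (2020) constructed tasks that it solves although neither side can do so alone. They also showed that it adds no significant power for simple hypothesis testing. Lowy et al. (2024) showed that public data improve on the better baseline only by constant factors in several estimation and optimization problems. We find a polynomial gain for identity testing and determine its exact extent.

### 2.3 Federated Testing

The closest work is that of Cai et al. (2024a) on goodness-of-fit testing in Gaussian white noise. They treat non-interactive servers with a common sample size and a common $(\varepsilon,\delta)$ budget, and obtain rates up to logarithms. Vuursteen (2024) transferred such rates to discrete distributions when the local samples are large enough for a Gaussian approximation. Canonne and Sun (2024) studied closeness testing with a different budget for each of the two distributions. Cai et al. (2024b) treated general heterogeneous servers for estimation.

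For pure DP, our results cover all local sample sizes, heterogeneous budgets, public data and full interaction, without logarithmic gaps.

## 3 Private Tests for Heterogeneous Servers

Section 3.1 defines the model. Sections 3.2–3.4 give three tests, which compare records within a server, across servers, and against the public sample.

### 3.1 Problem Setting

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and use $\wedge,\vee$ for minimum and maximum. Let $[y]_R$ denote $y$ clipped to $[-R,R]$. Each occurrence of $\mathrm{Lap}(b)$ is a fresh Laplace variable of scale $b$. For a matrix $K$, the matrix $K^\circ$ is $K$ with its diagonal set to zero. The operator, Frobenius and nuclear norms are $\|K\|_{op}$, $\|K\|_F$ and $\|K\|_*$.

Fix $k\ge2$ and $\alpha\in(0,1/8]$. The public data set $D_0$ has $m_0\ge0$ records. Server $j\in\{1,\dots,n\}$ holds a data set $D_j$ of $m_j\ge1$ records and has budget $\varepsilon_j\in(0,1]$. All records are i.i.d. from $p$.

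**Definition 1 (Private protocol).** A protocol has a shared random seed and finitely many steps. The transcript $Z$ starts with the seed and $D_0$. At each step, the current transcript selects a server. That server appends a message computed from the transcript, its own data and its own randomness. The protocol is *private* if, for every $j\ge1$, replacing one record of $D_j$ changes the probability of every event concerning $Z$ by a factor of at most $e^{\varepsilon_j}$. It is *non-interactive* if each server sends one message, computed without seeing $D_0$ or the other messages.

A test based on $Z$ is *successful* if it rejects with probability at most $1/4$ when $p=q$, and with probability at least $3/4$ whenever $\mathrm{TV}(p,q)\ge\alpha$.

Each server has two effective sample sizes,

$$
\lambda_j=m_j\wedge m_j^2\varepsilon_j^2,\qquad \tau_j=km_j\wedge m_j^2\varepsilon_j^2 .
$$

The first measures how precisely it can answer one bounded query. The second measures how precisely it can report each entry of a nearly uniform histogram. Note that $\lambda_j\le\tau_j\le k\lambda_j$. For a set $A$ of servers, put $\Lambda_A=\sum_{j\in A}\lambda_j$ and $T_A=\sum_{j\in A}\tau_j$. We omit the subscript when $A=\{1,\dots,n\}$.

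Goldreich (2016) gave, for every $q$, a randomized map from $[k]$ to $[6k]$ that sends $q$ to the uniform distribution. It sends every distribution $\alpha$-far from $q$ to one that is $\alpha/3$-far from uniform. Applying this map to each record preserves privacy and changes our bounds only by constants. We therefore describe the tests for the uniform reference $u$. Let $N_{jx}$ be the number of records of $D_j$ equal to $x$.

### 3.2 Testing within Servers

The first test aggregates private versions of a Huber-type collision statistic, which Gupta and Price (2022) studied without privacy.

**Test I.** Only servers with $m_j\ge2$ take part. Let $\rho_j=\sqrt{1\vee m_j/k}$, and define $h_j$ by

$$
h_j(0)=0,\qquad h_j(i+1)-h_j(i)=[\,i-m_j/k\,]_{10\rho_j}.
$$

Server $j$ computes $H_j=\sum_xh_j(N_{jx})$ and sends $\tilde H_j=H_j+\mathrm{Lap}(20\rho_j/\varepsilon_j)$. Put

$$
g_j=\frac{m_j^2\alpha^2}{k}\wedge m_j\rho_j\alpha,\qquad v_j=\frac{m_j^2}k+\frac{\rho_j^2}{\varepsilon_j^2},\qquad S=\sum_j\frac{g_j^2}{v_j}.
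$$

Reject if $\sum_j(g_j/v_j)(\tilde H_j-\mathbb E_uH_j)\ge S/16$.

### 3.3 Testing across Servers

In the second test, a group $A$ proposes a direction in which $p$ may deviate from $u$, and a disjoint group $B$ measures that deviation. This two-step design follows Butucea et al. (2023) and Berrett and Butucea (2020). The random sign queries follow Acharya et al. (2019).

**Test II.**

1. Each $j\in A$ sends $\tilde N_{jx}=N_{jx}+\mathrm{Lap}(2/\varepsilon_j)$ for all $x$.
2. The analyst broadcasts independent uniform sign functions $f_1,\dots,f_{20}$ on $[k]$ and the function
$$
f_0(x)=\frac{[Y_x]_{10}}{10},\qquad Y_x=\frac1{\sqrt{T_A}}\sum_{j\in A}\frac{\tau_j}{m_j}\Big(\tilde N_{jx}-\frac{m_j}k\Big).
$$
3. Each $j\in B$ sends, for each $l$, its sample mean of $f_l$ plus $\mathrm{Lap}(42/(m_j\varepsilon_j))$.
4. For each $l$, average the answers with weights $\lambda_j/\Lambda_B$ and subtract $\langle u,f_l\rangle$. Reject if some result exceeds $\Delta/40$ in absolute value, where $\Delta=\frac1{20}\big(\alpha^2\sqrt{T_A}/k\wedge\alpha\big)$.

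### 3.4 Testing with Public Data

The public sample can take part in Tests I and II as a server with budget $1$. When $1\le m_0<k$, it can also supply a sparse query, which has smaller variance. As in Ma and Yang (2024), the servers then report noisy counts on a partition computed from public data. Here the partition has two cells.

**Test III.** Draw $M\sim\mathrm{Poisson}(m_0/100)$, and let $E$ be the set of values among the first $M\wedge m_0$ public records. Server $j$ sends the fraction of its records in $E$ plus $\mathrm{Lap}(1/(m_j\varepsilon_j))$. Average the answers with weights proportional to

$$
\omega_j=\frac{km_j}{m_0}\wedge m_j^2\varepsilon_j^2 .
$$

Reject if the average exceeds $u(E)+\Delta'/2$, where $\Delta'=m_0\alpha^2/(500k)$.

**Proposition 2.** Tests I, II and III are private.

## 4 Theoretical Results

We state the lower bound in Section 4.1, the matching upper bound in Section 4.2, and their consequences for the hybrid model in Section 4.3.

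### 4.1 Mini-max Lower Bound

Define $\sigma_0=\alpha^4m_0^2/k$ and, for $j\ge1$,

$$
\sigma_j=\min\Big\{\alpha^2\lambda_j,\ \frac{\alpha^4\lambda_jm_j}{k},\ \frac{\alpha^4m_j^4\varepsilon_j^2}{k^2}\Big\}.
$$

Let $\Psi=\Psi_1+\Psi_2+\Psi_3$, where

$$
\Psi_1=\sum_{j=0}^n\sigma_j,\qquad
\Psi_2=\frac{\alpha^4T\Lambda}{k^2},\qquad
\Psi_3=\frac{\alpha^4m_0}{k}\sum_{j=1}^n\min\Big\{m_j,\Big(1\wedge\frac{m_0}k\Big)m_j^2\varepsilon_j^2\Big\}.
$$

**Theorem 3.** There is a universal $c>0$ such that, if $\Psi\le c$, no private protocol gives a successful test for $q=u$.

The proof uses a smooth version of the prior of Paninski (2008). Under that prior, all parties share one random perturbation of $u$. We compare this with a model in which each party has its own independent perturbation. The independent model is close to the null when $\Psi_1$ is small. Gaussian interpolation between the two models reduces the rest of the proof to bounding inner products of the servers' posterior scores.

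The main difficulty is that servers who speak repeatedly can try to align these scores. We limit this alignment through the structure that privacy imposes on posterior covariance matrices (Lemmas 9 and 10).

### 4.2 Power of the Tests

**Theorem 4.** There is a universal $C$ such that, if $\Psi\ge C$, then for every $q$ one of Tests I–III is successful. The choice of test and of participants depends only on $k$, $\alpha$, the sample sizes and the budgets.

Thus two rounds with one message per server are as good as full interaction, up to constants. For one server, $\Psi\gtrsim1$ reduces to (1). For $n$ identical single-record servers, it reduces to $n\varepsilon^2\gtrsim k/\alpha^2$.

The product $T\Lambda$ shows why heterogeneity matters. Its two factors may come from different parties. One large server can dominate $T$ by proposing a good query, while many small servers dominate $\Lambda$ by answering it.

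### 4.3 The Gain from Combining Sources

In the next statement, each condition is sufficient with a large constant, and at least one is necessary with a small constant.

**Corollary 5.** Consider single-record users with budgets $\varepsilon_j$, and put $n_\varepsilon=\sum_j\varepsilon_j^2$.

(i) With $m$ additional public records, testing is possible if and only if

$$
m\gtrsim\frac{\sqrt k}{\alpha^2},\qquad\text{or}\qquad n_\varepsilon\gtrsim\frac k{\alpha^2},\qquad\text{or}\qquad n_\varepsilon\,(km\wedge m^2)\gtrsim\frac{k^2}{\alpha^4}.
$$

(ii) Suppose instead that a curator with budget $\varepsilon$ holds the $m$ records. Testing is possible if and only if $m$ is at least of order (1), or $n_\varepsilon\gtrsim k/\alpha^2$, or $n_\varepsilon(km\wedge m^2\varepsilon^2)\gtrsim k^2/\alpha^4$.

When $\alpha\le k^{-3/8}$, the third condition in (i) holds with $m\asymp k^{1/4}/\alpha^2$ and $n_\varepsilon\asymp k^{3/4}/\alpha^2$. Each source is then a factor $k^{1/4}$ below its own threshold. The corollary also shows that no larger common factor is possible.

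## 5 Testing without Interaction

Without interaction, the servers must choose their queries in advance. Let $r_j=\tau_j/\lambda_j\in[1,k]$ be the *resolution* of server $j$. For the public sample, set $\lambda_0=m_0$, $\tau_0=km_0$ and $r_0=k$. Define

$$
\Psi_4=\frac{\alpha^4}{k^2}\sum_{i,j=0}^n\lambda_i\lambda_j\,(r_i\wedge r_j).
$$

**Theorem 6.** There are universal $c,C>0$ such that the following hold. If $\Psi_1+\Psi_4\le c$, no non-interactive private protocol gives a successful test for $q=u$. If $\Psi_1+\Psi_4\ge C$, such a protocol exists for every $q$.

For comparison, $T\Lambda\asymp\sum_{i,j\ge1}\lambda_i\lambda_j(r_i\vee r_j)$. Interaction therefore lets each pair of servers work at the larger of their two resolutions instead of the smaller.

If there are no public data and all resolutions are equal, then $\Psi_4=\Psi_2$ and interaction does not help. In Corollary 5, the local users have resolution $1$. The cross term of $\Psi_4$ is then dominated by the two terms belonging to the separate sources, so the third condition disappears without interaction.

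## 6 Conclusion and Discussions

We determined when identity testing is possible with public data and heterogeneous private servers, both with and without interaction. A source that is too small to run a test can still be valuable, because it can tell the other sources what to measure.

Our results concern pure DP with budgets at most $1$, together with fully public records. We do not treat approximate DP or large finite budgets. The sample sizes are optimal for the worst reference $q$, and particular references may need fewer records. Public data drawn from a shifted distribution are also left for future work.

## Appendix A. Proofs

### A.1 Proof of Proposition 2

Each server sends one message. Given the earlier transcript, replacing one record has the following effects.

- It changes $H_j$ by at most $20\rho_j$.
- It changes the histogram by at most $2$ in $\ell_1$.
- It changes the vector of $21$ sample means by at most $42/m_j$ in $\ell_1$.
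- It changes the fraction of records in $E$ by at most $1/m_j$.

Each message is therefore an $\varepsilon_j$-DP Laplace mechanism (Dwork et al., 2006). The rest of the transcript depends on $D_j$ only through this message. ∎

### A.2 Proof of Theorem 3

Let $d=\lfloor k/2\rfloor$. Label $2d$ elements as $(x,b)\in[d]\times\{\pm1\}$. For $a\in[-\frac12,\frac12]^d$, put $p_a(x,b)=(1+ba_x)/k$. A leftover element keeps mass $1/k$. Let $\gamma=4\alpha$ and $g(y)=\tanh(100y)$. For $\theta\in\mathbb R^d$, put $a(\theta)_x=\gamma g(\theta_x)$.

Let $\theta,\theta_0',\dots,\theta_n'$ be independent standard Gaussian vectors, and put $\theta_j=\sqrt t\,\theta+\sqrt{1-t}\,\theta_j'$. Let $P_t$ be the law of $Z$ when each $D_j$ is drawn from $p_{a(\theta_j)}$. Let $P_u$ be its law under the null.

For fixed $\theta_0,\dots,\theta_n$, define the *score* of a record $(x,b)$ of party $j$ as

$$
\xi=\frac{b\,g'(\theta_{jx})}{1+b\gamma g(\theta_{jx})}\,e_x\in\mathbb R^d .
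$$

The leftover element has score $0$. A score is bounded, has mean zero, and has at most one nonzero coordinate. Let $G_j$ be the sum of the scores in $D_j$, and let $s_j=\mathbb E[G_j\mid Z]$.

The first lemma is the standard rectangle property of protocols (Bar-Yossef et al., 2004), combined with privacy.

**Lemma 7 (Product form).** Given the data sets, $Z$ has a density $\prod_{j=0}^nL_j(z,D_j)$ with respect to a fixed measure. Hence independent data sets remain independent given $Z$. Suppose also that the records of a server $j\ge1$ are independent. Given $Z$ and any of its other records, the law of one record then has density in $[e^{-\varepsilon_j},e^{\varepsilon_j}]$ with respect to its prior law.

**Lemma 8 (Independent perturbations).** If $\Psi_1$ is below a small universal constant, then $\mathrm{KL}(P_0\|P_u)\lesssim\Psi_1$.

**Lemma 9 (Alignment of scores).** For all fixed $\theta_0,\dots,\theta_n$,

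$$
\alpha^2\,\mathbb E\Big|\sum_{0\le i<j\le n}\langle s_i,s_j\rangle\Big|\lesssim\sqrt{\Psi_2}+\sqrt{\Psi_3}.
$$

These lemmas are proved in Section A.3. Bounds on posterior scores under privacy appear in Barnes et al. (2020) and Cai et al. (2024b). Lemma 9 plays a role similar to the bound of Hadar et al. (2019) for interactive correlation estimation with limited communication.

**Proof of Theorem 3.** Suppose that $\phi(Z)\in[0,1]$ is the rejection probability of a successful test. We have $\mathbb E(1-|g(\theta_x)|)\le0.006$. By Markov's inequality, the average of the $|g(\theta_x)|$ is at least $3/4$ with probability at least $0.97$. On that event,

$$
\mathrm{TV}(p_{a(\theta)},u)\ge\frac{3\gamma d}{4k}\ge\alpha .
$$

Hence $\mathbb E_{P_1}\phi-\mathbb E_{P_u}\phi\ge0.4$.

Let $F(\theta_0,\dots,\theta_n)$ be the rejection probability at fixed parameters. It is smooth with bounded derivatives. Differentiating the likelihood of the data gives, for $i\ne j$,

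$$
\sum_x\frac{\partial^2F}{\partial\theta_{ix}\partial\theta_{jx}}
=\gamma^2\,\mathbb E[\phi(Z)\langle G_i,G_j\rangle]
=\gamma^2\,\mathbb E[\phi(Z)\langle s_i,s_j\rangle].
$$

The last step uses Lemma 7. Each $\theta_{jx}$ has variance $1$, and $\mathrm{Cov}(\theta_{ix},\theta_{jx})=t$ for $i\neq j$. Gaussian integration by parts and Lemma 9 therefore give

$$
\Big|\frac{d}{dt}\mathbb E_{P_t}\phi\Big|
=\Big|\mathbb E\sum_{i<j}\sum_x\frac{\partial^2F}{\partial\theta_{ix}\partial\theta_{jx}}\Big|
\lesssim\sqrt{\Psi_2}+\sqrt{\Psi_3}.
$$

Integrate over $t\in[0,1]$, and apply Lemma 8 with Pinsker's inequality. This gives $\mathbb E_{P_1}\phi-\mathbb E_{P_u}\phi\lesssim\sqrt\Psi$, a contradiction for small $c$. ∎

### A.3 Proofs of Lemmas in Section A.2

**Proof of Lemma 7.** Given the past transcript, the law of a message depends on the data only through the speaker's data set. That data set takes finitely many values, so these laws have densities with respect to their average. Collecting the densities by speaker gives $L_j$. The factor $L_0$ is the indicator that $z$ records $D_0$.

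For almost every possible $z$, cancelling the other factors in the privacy condition gives $L_j(z,D_j)\le e^{\varepsilon_j}L_j(z,D_j')$ for neighboring data sets. Both remaining claims follow from Bayes' rule. ∎

We will use the following consequence repeatedly. Let $\zeta$ be a bounded, mean-zero function of one record of server $j$ that vanishes outside a pair $\{(x,\pm1)\}$. This pair has prior mass $2/k$. If $\mathcal F$ is generated by $Z$ and some other records of the server, then

$$
|\mathbb E[\zeta\mid\mathcal F]|\lesssim\frac{\varepsilon_j}k,\qquad \mathbb E[\,|\zeta|+\zeta^2\mid\mathcal F]\lesssim\frac1k.\tag{2}
$$

**Proof of Lemma 8.** Let $\mu_j$ and $\nu_j$ be the laws of $D_j$ under $P_0$ and $P_u$. Write $L_j(z,\mu)$ for the average of $L_j(z,\cdot)$ under $\mu$. The data sets are independent in both models, so

$$
\mathrm{KL}(P_0\|P_u)=\sum_jI_j,\qquad I_j=\mathbb E_{P_0}\log\frac{L_j(Z,\mu_j)}{L_j(Z,\nu_j)} .
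$$

Here $I_j$ is the divergence from $P_0$ to the law obtained by replacing only $\mu_j$ with $\nu_j$. We show $I_j\lesssim\sigma_j$, dropping the index $j$.

*Bounds that ignore privacy.* Data processing and convexity give $I\le\mathrm{KL}(\mu\|\nu)\le m\gamma^2$. For independent draws $a,a'$ from the prior, Hoeffding's lemma also gives

$$
I\le\log\big(1+\chi^2(\mu\|\nu)\big)=\log\mathbb E\Big(1+\frac2k\langle a,a'\rangle\Big)^m\le\frac{m^2\gamma^4}k .
$$

This settles $j=0$.

*First-order bound.* If the log-likelihood ratio defining $I$ is bounded in absolute value by $\eta$, Hoeffding's lemma gives $I\le\eta^2/2$. Fix $z$ and put $\ell(a)=L(z,p_a^{\otimes m})$, so that the ratio is $\mathbb E\ell(a)/\ell(0)$.

Fix $x$. Let $\zeta_i=b/(1+ba_x)$ if record $i$ is $(x,b)$, and let $\zeta_i=0$ otherwise. Put $S_i=\zeta_1+\dots+\zeta_i$. Then

$$
\frac{\partial_x\ell}{\ell}=\mathbb E[S_m\mid z],\qquad
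\frac{\partial_x^2\ell}{\ell}=2\sum_{i=1}^m\mathbb E[\zeta_iS_{i-1}\mid z].
$$

By (2), $|\partial_x\log\ell|\lesssim m\varepsilon/k$. Summing over coordinates gives $\eta\lesssim\gamma m\varepsilon$, so $I\lesssim\alpha^2m^2\varepsilon^2$.

*Second-order bound.* Put $\beta=(m\varepsilon/k)\big(m/k\wedge\sqrt{m/k}\big)$. By definition,

$$
\sigma=\min\{\alpha^2m,\ \alpha^2m^2\varepsilon^2,\ \alpha^4m^2/k,\ \alpha^4k^2\beta^2\}.
$$

It remains to treat the case where the last term is strictly smallest. Then $m\varepsilon^2\le k$, and $\gamma^2\beta$ is small by assumption.

By (2), $\mathbb E[|S_i|\mid z]\lesssim m/k$. Splitting $S_i$ into a martingale and its drift also gives

$$
\mathbb E[|S_i|\mid z]\lesssim\sqrt{m/k}+m\varepsilon/k\lesssim\sqrt{m/k}.
$$

Conditioning each $\zeta_i$ on the earlier records now yields $|\partial_x^2\ell|\lesssim\beta\ell$.

Since $(m\varepsilon/k)^2\le\beta$, the function $\ell$ changes by at most a constant factor as $a_x$ ranges over $[-\gamma,\gamma]$. Also $\mathbb Ea_x=0$. By Taylor's formula, averaging over $a_x$ multiplies the value at $a_x=0$ by $1+O(\gamma^2\beta)$, uniformly in the other coordinates. Averaging the coordinates one at a time gives $\eta\lesssim k\gamma^2\beta$. Thus $I\lesssim\alpha^4k^2\beta^2$. ∎

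Call a server *small* if $m_j\varepsilon_j^2\le1$, *medium* if $1<m_j\varepsilon_j^2\le k$, and *large* otherwise. The pair $(\lambda_j,\tau_j)$ equals $(m_j^2\varepsilon_j^2,m_j^2\varepsilon_j^2)$, $(m_j,m_j^2\varepsilon_j^2)$ and $(m_j,km_j)$ in the three cases. Put $K_j=\mathrm{Cov}(G_j\mid Z)$. We need one more technical result.

**Lemma 10 (Posterior covariance).** For medium servers $i$ and $j$, almost surely,

$$
\|K_j\|_{op}\lesssim\frac{\tau_j}k,\qquad K_j^\circ\succeq-\frac{C\lambda_j}kI,\qquad
-\langle K_i^\circ,K_j^\circ\rangle\lesssim\frac{\tau_i\lambda_j+\tau_j\lambda_i}{k^2}.
$$

**Proof.** Work conditionally on $Z$ and drop the index $j$. Let $v_l$ be the conditional mean of the $l$-th score $\xi_l$ given the earlier records. Put $V=\sum_lv_l$ and $W=G-V$. By (2), $\|v_l\|_\infty\lesssim\varepsilon/k$. Hence both $\mathrm{Cov}(V)$ and $\sum_l\mathbb Ev_lv_l^\top$ have trace $O(\tau/k)$.

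Since $W$ is a sum of martingale differences,

$$
\mathrm{Cov}(W)=\sum_l\mathbb E\xi_l\xi_l^\top-\sum_l\mathbb Ev_lv_l^\top .
$$

The first sum is diagonal with entries $O(m/k)$, so $\|\mathrm{Cov}(W)\|_{op}\lesssim m/k$.

Now $K\preceq2\,\mathrm{Cov}(W)+2\,\mathrm{Cov}(V)$. This proves the first claim, since $m\le\tau$. It also gives $K_{xx}\lesssim m/k+m^2\varepsilon^2/k^2\lesssim m/k$. As $K\succeq0$, the second claim follows.

For the third claim, write $K^\circ=F+P$, where

$$
F=\big(\mathrm{Cov}(W,V)+\mathrm{Cov}(V,W)\big)^\circ,\qquad
P=\Big(\mathrm{Cov}(V)-\sum_l\mathbb Ev_lv_l^\top\Big)^\circ .
$$

Applying Cauchy–Schwarz column by column gives

$$
\|F\|_F^2\lesssim\|\mathrm{Cov}(W)\|_{op}\,\mathrm{tr}\,\mathrm{Cov}(V)\lesssim m\tau/k^2 .
$$

The trace bounds give $\|P\|_*\lesssim\tau/k$.

Let $\psi(y)=y^2\wedge|y|$ and $\bar K=K^\circ/(Cm/k)\succeq-I$. We have $\psi(y+y')\le4y^2+2|y'|$. Apply this to the diagonal entries of the rescaled $F$ and $P$ in an eigenbasis of $\bar K$. It gives $\mathrm{tr}\,\psi(\bar K)\lesssim\tau/m$.

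Finally, $-yy'\le\psi(y)+\psi(y')$ for all $y,y'\ge-1$. The squared inner products between two orthonormal bases form a doubly stochastic matrix. Expanding in the two eigenbases therefore gives

$$
-\langle\bar K_i,\bar K_j\rangle\le\mathrm{tr}\,\psi(\bar K_i)+\mathrm{tr}\,\psi(\bar K_j)\lesssim\frac{\tau_i}{m_i}+\frac{\tau_j}{m_j}.
$$

Multiplying by $C^2m_im_j/k^2$ completes the proof. ∎

**Proof of Lemma 9.** For a set $A$ of parties, let $G_A,s_A,K_A$ denote the corresponding sums. By conditional independence,

$$
M_A:=\mathbb E[G_AG_A^\top\mid Z]=s_As_A^\top+K_A .
$$

If $F_1,F_2,\dots$ are functions of disjoint groups of data sets, Lemma 7 gives

$$
\mathbb E\prod_l\mathbb E[F_l\mid Z]=\prod_l\mathbb EF_l.\tag{3}
$$

The matrix $\mathbb EG_jG_j^\top$ is diagonal with entries $O(m_j/k)$. Together with (2), (3) and Jensen's inequality, this gives, for private servers,

$$
\|s_j\|_\infty\lesssim\frac{m_j\varepsilon_j}k,\qquad
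\mathbb E\|s_A\|_2^2=\sum_{j\in A}\mathbb E\|s_j\|_2^2\lesssim\frac{T_A}k.\tag{4}
$$

For disjoint $A$ and $B$, the cross terms between distinct members of $B$ vanish by (3). Hence

$$
\mathbb E\langle s_A,s_B\rangle^2\le\mathbb E\,s_B^\top M_As_B=\sum_{j\in B}\mathbb E\,s_j^\top M_As_j.\tag{5}
$$

*Pairs involving the public sample.* Here $s_0=G_0$, and $\mathbb E\|G_0\|_1^2\lesssim m_0^2\wedge km_0$. Therefore

$$
\mathbb E\langle G_0,s_j\rangle^2
\le\mathbb E\langle G_0,G_j\rangle^2\wedge\mathbb E\big[\|G_0\|_1^2\|s_j\|_\infty^2\big]
\lesssim\frac{m_0m_j}k\wedge\frac{(m_0^2\wedge km_0)\,m_j^2\varepsilon_j^2}{k^2}.
$$

By (5), $\alpha^4\,\mathbb E\langle s_0,\sum_{j\ge1}s_j\rangle^2\lesssim\Psi_3$.

*Pairs of servers.* The sum $\sum_{1\le i<j}\langle s_i,s_j\rangle$ is twice the average of $\langle s_A,s_{A^c}\rangle$ over all subsets $A\subset\{1,\dots,n\}$. Split both sides into the three size classes. It then suffices to prove

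$$
\mathbb E|\langle s_A,s_B\rangle|\lesssim\sqrt{T\Lambda}/k
$$

for disjoint $A$ and $B$, each contained in one class. Up to symmetry, there are four cases.

**Case (i): both are small.** Cauchy–Schwarz and (4) give the bound $\sqrt{T_AT_B}/k$, and $T_B=\Lambda_B$.

**Case (ii): $B$ is small and $A$ is not.** By (4), $\|s_j\|_2^2\lesssim\lambda_j/k$ almost surely for $j\in B$. Moreover, $\mathbb E\|M_A\|_{op}\lesssim T_A/k$. For medium $A$, this follows from (4) and Lemma 10. For large $A$, it follows from $\mathbb E\,\mathrm{tr}\,M_A\lesssim\sum_{j\in A}m_j=T_A/k$. Thus (5) is $O(T_A\Lambda_B/k^2)$.

**Case (iii): $A$ is large and $B$ is not small.** Conditional independence and Jensen's inequality give

$$
\mathbb E\langle s_A,s_B\rangle^2\le\mathbb E\langle G_A,G_B\rangle^2\lesssim\frac{\Lambda_A\Lambda_B}k=\frac{T_A\Lambda_B}{k^2}.
$$

**Case (iv): both are medium.** Since $\mathbb EM_A$ is diagonal, (3) gives $\mathbb E\langle M_A^\circ,M_B^\circ\rangle=0$. Expanding this identity yields

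$$
\mathbb E\langle s_A,s_B\rangle^2
=\mathbb E\sum_xs_{Ax}^2s_{Bx}^2-\mathbb E\,s_A^\top K_B^\circ s_A-\mathbb E\,s_B^\top K_A^\circ s_B-\mathbb E\langle K_A^\circ,K_B^\circ\rangle .
$$

By Lemma 10 and (4), the last three terms contribute at most $C(T_A\Lambda_B+T_B\Lambda_A)/k^2$. For the first term, use $s_{Ax}^2\le(M_A)_{xx}$, followed by (3) and (4):

$$
\mathbb E\sum_xs_{Ax}^2s_{Bx}^2\le\sum_{j\in B}\sum_x\mathbb E\big[(M_A)_{xx}s_{jx}^2\big]
\lesssim\frac{T_B}{k^2}\,\mathbb E\,\mathrm{tr}\,M_A\lesssim\frac{T_B\Lambda_A}{k^2}.
$$

This completes the proof. ∎

### A.4 Proof of Theorem 4

We first state the guarantees of the three tests. They are proved in Section A.5.

**Lemma 11.** Test I is successful if the sum of $\sigma_j$ over its participants exceeds a universal constant.

**Lemma 12.** Test II is successful if $\alpha^4T_A\Lambda_B/k^2$ and $\alpha^2\Lambda_B$ exceed a universal constant.

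**Lemma 13.** For $m_0<k$, Test III is successful if $\Psi_3$ and $\alpha^2m_0$ exceed a universal constant.

**Proof of Theorem 4.** Let $\Psi_1'$ be $\Psi_1$ with the single-record servers omitted, and put $y_j=\alpha^4\tau_j\lambda_j/k^2$. Then $y_0=\sigma_0$. For $j\ge1$, the quantity $y_j$ is at most each of the last two terms defining $\sigma_j$, and at most the square of the first. So $y_j\le\sigma_j+\sigma_j^2$. For a single-record server, both $y_j$ and $\sigma_j$ are at most $\alpha^2\lambda_j/k$. Therefore

$$
\Psi_1\le\Psi_1'+\frac{\alpha^2\Lambda}k,\qquad
\sum_{j=0}^ny_j\le\Psi_1'+(\Psi_1')^2+\frac{\alpha^2\Lambda}k,\qquad
\frac{\alpha^2\Lambda}k\le\sqrt{\Psi_2\wedge\Psi_4}.\tag{6}
$$

Choose constants $C_1$, $C_2$ and $C$ sufficiently large, in this order.

**Case (i): $\Psi_1'\ge C_1$.** If the servers supply half of this sum, apply Lemma 11. Otherwise $\sigma_0\ge C_1/2$. The public sample, viewed as a server with budget $1$, then has $\sigma\ge\sqrt{\sigma_0}$, and Lemma 11 applies to it.

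**Case (ii): $\Psi_1'<C_1$ and $\Psi_2\ge C_2$.** By (6), $\sum_{i\ne j}\tau_i\lambda_j\ge T\Lambda/2$, where the sum is over servers. Averaging over bipartitions gives disjoint $A,B$ with $T_A\Lambda_B\ge T\Lambda/8$. In particular $\Lambda_B\ge\Lambda/8$. Since $T\le k\Lambda$, we also have $\alpha^2\Lambda\ge\sqrt{k\Psi_2}$. Apply Lemma 12.

**Case (iii): $\Psi_1'<C_1$ and $\Psi_2<C_2$.** By (6), $\Psi_3\ge C/2$. We have

$$
\Psi_3\le\frac{(\alpha^2m_0)(\alpha^2\Lambda)}k,\qquad \alpha^2m_0\le\sqrt{C_1k},\qquad \alpha^2\Lambda\le k\sqrt{C_2}.
$$

Hence both $\alpha^2m_0$ and $\alpha^2\Lambda$ are large. If $m_0<k$, apply Lemma 13. Otherwise apply Lemma 12 with the public sample as $A$ and all servers as $B$. In that case $T_A=km_0$ and $\alpha^4T_A\Lambda_B/k^2=\Psi_3$. ∎

### A.5 Proofs of Lemmas in Section A.4

Put $\delta=p-u$. Under the alternative, $\|\delta\|_1\ge2\alpha$. For $r>0$, either the entries with $|\delta_x|\le r$ or the remaining entries carry $\ell_1$ mass at least $\alpha$. Thus

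$$
\sum_x\big(\delta_x^2\wedge r|\delta_x|\big)\ge\frac{\alpha^2}k\wedge r\alpha.\tag{7}
$$

**Proof of Lemma 11.** Fix a server and drop its index. Let $\varphi(y)=\mathbb Eh(\mathrm{Bin}(m,y))$. The second difference of $h$ is nonnegative, and it equals $1$ at every $i$ with $|i-m/k|\le9\rho$. So $\varphi$ is convex, and

$$
\varphi''(y)\ge m(m-1)\,\mathbb P\big(|\mathrm{Bin}(m-2,y)-m/k|\le9\rho\big).
$$

For $|y-1/k|\le\rho/m$, this binomial variable has mean within $3\rho$ of $m/k$ and variance at most $2\rho^2$. Hence $\varphi''(y)\ge m^2/4$ on that interval. Since $\sum_x\delta_x=0$,

$$
\mathbb E_pH-\mathbb E_uH\ge Q/8,\qquad Q:=\sum_x\big(m^2\delta_x^2\wedge m\rho|\delta_x|\big).
$$

Under the alternative, (7) gives $Q\ge g$.

The Efron–Stein inequality, applied by deleting one record, gives

$$
\mathrm{Var}_pH\le m\sum_xp_x\,\mathbb E[\mathrm{Bin}(m-1,p_x)-m/k]_{10\rho}^2
\lesssim\sum_xmp_x\big(\rho^2\wedge(mp_x+m^2\delta_x^2)\big).
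$$

Entries with $p_x\le2/k$ contribute $O(m^2/k+\rho^2Q)$. Every other entry has $p_x\le2\delta_x$ and contributes $O(\rho^2(m\delta_x\wedge m^2\delta_x^2))$. Including the noise, $\mathrm{Var}_p\tilde H\lesssim v+\rho^2Q$.

Now combine the servers. Substituting the definitions gives $g_j^2/v_j\ge\sigma_j/2$, so $S$ is large. Also $\rho_j^4\le v_j$, so $g_j\rho_j^2/v_j\le\sqrt S$. Put $\bar Q=\sum_jg_jQ_j/v_j$. The test statistic has mean at least $\bar Q/8$ and variance $O(S+\sqrt S\,\bar Q)$. Under the null, its mean and $\bar Q$ are zero. Under the alternative, $\bar Q\ge S$. Chebyshev's inequality bounds both errors by $O(S^{-1/2})$. ∎

**Proof of Lemma 12.** The variable $Y_x$ has mean $\sqrt{T_A}\,\delta_x$ and variance at most $kp_x+8$. A record of server $j$ equal to $x$ contributes $w_j=\tau_j/(m_j\sqrt{T_A})\le1$ to it. Let $\varphi(y)=\mathbb E[Y_x]_{10}$ when $p_x=y$. Then

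$$
\varphi'(y)=\sum_{j\in A}m_j\,\mathbb E\big([Y^{(j)}+w_j]_{10}-[Y^{(j)}]_{10}\big)\ge0,
$$

where $Y^{(j)}$ is $Y_x$ with the contribution of one record of server $j$ removed.

Let $r=k^{-1}\wedge T_A^{-1/2}$. If $|y-1/k|\le r$, then $|\mathbb EY^{(j)}|\le2$ and $\mathrm{Var}\,Y^{(j)}\le10$. So $|Y^{(j)}|\le9$ with probability at least $1/2$, and $\varphi'(y)\ge\sqrt{T_A}/2$. Under the alternative, (7) gives

$$
\mathbb E\langle\delta,f_0\rangle=\frac1{10}\sum_x\delta_x\big(\varphi(p_x)-\varphi(1/k)\big)\ge\Delta .
$$

Multinomial counts are negatively associated. This property is preserved under independent unions and under increasing functions of disjoint blocks (Joag-Dev and Proschan, 1983). Hence $\mathrm{Cov}(f_0(x),f_0(x'))\le0$ for $x\ne x'$. Treating the positive and negative entries of $\delta$ separately gives $\mathrm{Var}\langle\delta,f_0\rangle\le2\|\delta\|_2^2$.

If $\|\delta\|_2\le\Delta/10$, then $\langle\delta,f_0\rangle\ge\Delta/2$ with probability at least $0.92$. Otherwise, the Paley–Zygmund inequality gives $|\langle\delta,f_l\rangle|\ge\Delta/20$ with probability at least $3/16$, independently for $l=1,\dots,20$. In both cases, some query has $|\langle\delta,f_l\rangle|\ge\Delta/20$ with probability at least $0.9$.

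Given the queries, the estimates in step 4 are unbiased for $\langle\delta,f_l\rangle$ and have variance $O(1/\Lambda_B)$. By assumption, $\Delta^2\Lambda_B$ is large. So, under either hypothesis, all estimation errors are below $\Delta/40$ with probability at least $0.9$. ∎

**Proof of Lemma 13.** We first show that $\delta(E)\ge\Delta'$ with high probability under the alternative. Since $\mathbb P(M>m_0)\le0.01$, we may analyze the set formed from $M$ records at this cost in probability.

Put $\mu=m_0/(100k)\le0.01$ and $y_x=k\delta_x\ge-1$. The events $\{x\in E\}$ are independent, with probabilities $\varphi(y_x)$, where $\varphi(y)=1-e^{-\mu(1+y)}$. Therefore

$$
\mathbb Ee^{-k\delta(E)/4}=e^{-\sum_x\psi(y_x)},\qquad
\psi(y)=-\log\big(1-\varphi(y)(1-e^{-y/4})\big).
$$

We claim that

$$
\psi(y)\ge\frac{\varphi(0)y}4+\frac{\mu}{10}(y^2\wedge|y|).
$$

For $|y|\le1$, we have $\psi(y)\ge\varphi(y)(y/4-y^2/16)$. The claim follows from $(\varphi(y)-\varphi(0))y\ge0.98\mu y^2$ and $\varphi(y)\le2\mu$.

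For $y>1$, put $l=\mu(1+y)\le0.02y$. Then $e^{-\psi(y)}=e^{-l}(1+(e^l-1)e^{-y/4})$, so

$$
\psi(y)\ge l\,(1-e^{l-y/4})\ge\mu(1+y)\frac{0.23y}{1+0.23y}\ge0.37\mu y .
$$

This proves the claim, because $\varphi(0)\le\mu$.

Since $\sum_xy_x=0$, the claim and (7) give $\mathbb Ee^{-k\delta(E)/4}\le e^{-m_0\alpha^2/1000}$. Hence

$$
\mathbb P(\delta(E)<\Delta')\le0.01+e^{-m_0\alpha^2/2000}.
$$

Given $E$, the weighted average is unbiased for $p(E)$, and $p(E)\le m_0/k+|\delta(E)|$. With $\Omega=\sum_j\omega_j$, its variance is at most

$$
\frac{3+k|\delta(E)|/m_0}{\Omega}\le\frac{3+|\delta(E)|/\Delta'}{\Omega}.
$$

Finally, $(\Delta')^2\Omega\asymp\Psi_3$. Chebyshev's inequality bounds the conditional error by $O(1/\Psi_3)$, both under the null and when $\delta(E)\ge\Delta'$. ∎

### A.6 Proof of Corollary 5

Single-record users have $\lambda_j=\tau_j=\varepsilon_j^2$, and their total contribution to $\Psi_1$ is at most $\alpha^2n_\varepsilon/k$. In (i),

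$$
\sigma_0=\frac{\alpha^4m^2}k,\qquad\Psi_2=\frac{\alpha^4n_\varepsilon^2}{k^2},\qquad\Psi_3=\frac{\alpha^4n_\varepsilon(km\wedge m^2)}{k^2}.
$$

In (ii), let $\lambda,\tau,\sigma$ refer to the curator. Then $T\Lambda\asymp\tau\lambda+\tau n_\varepsilon+n_\varepsilon^2$ and $\alpha^4\tau\lambda/k^2\le\sigma+\sigma^2$. Moreover, $\sigma\gtrsim1$ exactly when $m$ is at least of order (1). Both parts now follow from Theorems 3 and 4. ∎

### A.7 Proof of Theorem 6

**Lower bound.** Given the seed, the vectors $s_0,\dots,s_n$ are independent and centered. Let $J_j$ be their covariance matrices. By (2) and $J_j\preceq\mathbb EG_jG_j^\top$, we have $\|J_j\|_{op}\lesssim\lambda_j/k$ and $\mathrm{tr}\,J_j\lesssim\tau_j/k$. Therefore

$$
\mathbb E\Big(\sum_{i<j}\langle s_i,s_j\rangle\Big)^2=\sum_{i<j}\mathbb E\,\mathrm{tr}(J_iJ_j)
\lesssim\sum_{i<j}\frac{\tau_i\lambda_j\wedge\tau_j\lambda_i}{k^2}\le\frac{\Psi_4}{\alpha^4}.
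$$

Use this in place of Lemma 9 in the proof of Theorem 3.

**Upper bound.** Test I is non-interactive, so we may assume $\Psi_1'<C_1$. By (6), $\Psi_4$ is then large, and the terms with $i\ne j$ supply at least half of it. Omit party $0$ if $m_0=0$.

*The protocol.* Let $R_j=2^{a_j}-1$ be the smallest number of this form with $R_j\ge r_j$, so that $R_j\le3r_j$. The seed assigns an independent uniform binary string $\pi(x)$ to each $x\in[k]$. For $l\ge1$, put $\chi_l(x)=(-1)^{l\cdot\pi(x)}$, identifying $l$ with its binary expansion.

Server $j$ sends the histogram of the first $a_j$ bits of $\pi$ over its records, adding $\mathrm{Lap}(60/\varepsilon_j)$ to each count. The public histogram is computed without noise. The procedure is run $30$ times in parallel, with independent strings and noise, so it is private. We analyze one run.

The Walsh transform of histogram $j$ gives an unbiased estimate $Y_j$ of the vector $(\langle\delta,\chi_l\rangle)_{l\le R_j}$. We pad it with zeros. Let $\Gamma_{ll'}=\langle p,\chi_l\chi_{l'}\rangle$. Since $r_j/(m_j^2\varepsilon_j^2)\le1/\lambda_j$ for servers, on the first $R_j$ coordinates we have

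$$
\mathrm{Cov}(Y_j\mid\pi)\preceq C(I+\Gamma)/\lambda_j .
$$

Define

$$
U=\sum_{i\ne j}\lambda_i\lambda_j\langle Y_i,Y_j\rangle,\qquad
W=\sum_{i\ne j}\lambda_i\lambda_j(R_i\wedge R_j),\qquad
\eta=\|\delta\|_2,\qquad t=\eta^2\sqrt W .
$$

Then $W\asymp k^2\Psi_4/\alpha^4$, and including the terms $i=j$ changes $W$ by at most a constant factor. Under the alternative, $t\gtrsim\sqrt{\Psi_4}$.

*The mean.* The variable $\mathbb E[U\mid\pi]$ is a nonnegative combination of the $\langle\delta,\chi_l\rangle^2$ with total weight $W$. Its mean is $W\eta^2$, and its second moment is at most $3W^2\eta^4$. By the Paley–Zygmund inequality, it is at least $t\sqrt W/2$ with probability at least $1/12$.

*The variance.* Put

$$
c_{jl}=\sum_{i\ne j}\lambda_i\mathbf 1\{l\le R_i\wedge R_j\},\qquad b_j=\sum_lc_{jl},\qquad z_j=\big(c_{jl}\langle\delta,\chi_l\rangle\big)_l .
$$

Let $\Gamma^{(R)}$ be the leading $R\times R$ block of $\Gamma$. Expanding $U$ around the means of the $Y_j$ gives

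$$
\mathrm{Var}(U\mid\pi)\lesssim\sum_{i\ne j}\lambda_i\lambda_j\big\|I+\Gamma^{(R_i\wedge R_j)}\big\|_F^2+\sum_j\lambda_j\,z_j^\top(I+\Gamma)z_j.\tag{8}
$$

Let $R_*=\max_{i\ne j}(R_i\wedge R_j)\le3k$. Every server with $r_j>1$ has $\lambda_j\ge r_j$, and $\lambda_0\ge1$. Hence $R_*\lesssim\sqrt W$, which gives $R_*\eta^2\lesssim t$.

The diagonal entries of $\Gamma$ equal $1$, and the others have second moment $\|p\|_2^2=1/k+\eta^2$. So the first sum in (8) has expectation $O(W(1+t))$.

For the second sum, write

$$
z_j^\top\Gamma z_j=\sum_xp_x\Big(\sum_{x'}\delta_{x'}\sum_lc_{jl}\chi_l(x)\chi_l(x')\Big)^2 .
$$

The term $x'=x$ equals $\delta_xb_j$. Given $\pi(x)$, the other terms are independent and centered, with variances $\delta_{x'}^2\sum_lc_{jl}^2$. Since $p_x\le1/k+\eta$,

$$
\mathbb E\,z_j^\top(I+\Gamma)z_j\le2\eta^2\sum_lc_{jl}^2+\eta^2b_j^2(1/k+\eta).
$$

We have $\sum_lc_{jl}^2\le\sum_{i,i'}\lambda_i\lambda_{i'}(R_i\wedge R_{i'})\lesssim W$. Thus $c_{jl}\lesssim\sqrt W$ and $b_j\lesssim\sqrt{R_*W}$. Since $\sum_j\lambda_jb_j=W$, the second sum in (8) has expectation

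$$
O\big(\eta^2W^{3/2}(1+\eta\sqrt{R_*})\big)=O\big(W(t+t^{3/2})\big).
$$

Altogether, $\mathbb E\,\mathrm{Var}(U\mid\pi)\lesssim W(1+t^{3/2})$.

*The decision.* Reject if some run has $U>C'\sqrt W$. Under the null, $\mathbb EU^2\lesssim W$, so a large constant $C'$ makes the rejection probability at most $1/4$.

Under the alternative, some run has $\mathbb E[U\mid\pi]\ge t\sqrt W/2$ with probability at least $1-(11/12)^{30}>0.9$. With probability $1-O(t^{-1/2})$, every run is within $t\sqrt W/4$ of its conditional mean. The test is therefore successful once $\Psi_4$ exceeds a universal constant. ∎
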